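# Deep ReLU Networks Preserve Expected Length, One Layer at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The length of a curve after it passes through a neural network is a basic measure of the network's complexity. Hanin, Jeong and Rolnick computed the mean of this length for randomly initialized ReLU networks, and bounded its variance and its moments up to an order proportional to the width. We give a self-contained proof of their theorem in about one page. It uses a sign flip at one neuron, a Taylor expansion, and the inequality $2+4j\le 1+5j$ for $j\ge1$. It needs neither products of random matrices nor concentration estimates. The argument also removes the restriction on the order of the moments and gives the best possible constant in their bound.

## 1 Introduction

A deep network composes many maps, so one might expect it to stretch a curve of inputs by a factor exponential in depth. Hanin, Jeong and Rolnick [5, Thm. 5.1] showed that this does not happen at He initialization [7]. Up to a factor determined by the input and output dimensions, each hidden layer of width $n$ multiplies the expected length by about $e^{-5/(8n)}$.

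Their proof analyzes the input-output Jacobian of the whole network. We show that it is enough to analyze one neuron. Our contributions are as follows:

1. We give a short proof of all three assertions of their theorem: the mean formula, the variance bound and the higher moment bound (Thm. 5.1). The entire proof is Appendix A, and it uses only textbook facts.
2. We obtain the moment bound for every order $m>0$ at every width, with the optimal constant $5/8$. In [5], $m$ must be below a multiple of the smallest hidden width, and the constants are unspecified.
3. We derive their companion bound for higher-dimensional volumes from the same sign flip (Thm. 5.2).

Our treatment differs from [5] in three ways. First, we follow the number $\int\|c'(t)\|^m dt$ as a curve $c$ moves through the network. A layer multiplies its expectation by a constant that does not depend on the curve. We therefore never need to decouple the activation patterns from the weights across layers, or to prove that layerwise factors are independent.

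Second, we compare the moments of one neuron with those of a gamma variable. Since averages of i.i.d. gamma variables are again gamma, this bounds the moments of a whole layer at once. It replaces the chi-squared variables with random degrees of freedom, the sub-exponential estimates, and the separate calculations for the variance and the output layer.

Finally, we correct a normalization. The formulas printed in [5] hold when the linear output layer has weight variance $1/\text{fan-in}$. If it has variance $2/\text{fan-in}$, as stated there, all lengths are larger by $\sqrt2$. Our statement covers both cases (see §5.1).

## 2 Related Work

Three lines of work bear on our proof. The first concerns the length of curves. Raghu et al. [11] proved lower bounds on expected length by a recursion over layers. Price and Tanner [10] simplified that recursion, using symmetry of the weights to remove the conditioning on a neuron being active. Our Lemma A.1 rests on these two ideas, but keeps the exact law where they pass to a lower bound. The theorem itself, and the idea of bounding moments of length by moments of speed, are due to [5]. We know of no later proof of the full theorem. Tseran and Montúfar [12] give analogous upper bounds for maxout networks.

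A second line studies a network at a single input. Hanin and Nica [6, Prop. 2] identify the Jacobian, up to signs, with a product of independent weight matrices and Bernoulli masks. This is the external result on which [5] relies; see also [2, Prop. 5.2]. The quantity $5\sum_\ell n_\ell^{-1}$ already governs the moment asymptotics in [6], which refine [4]. The one-layer law that we call $S_n$ is well known as a binomial mixture of scaled chi-squared laws [1, Fact 7.2]. Gürbüzbalaban and Hu [3] and Noci et al. [9] compute its moments from that mixture. In particular, the coefficient $5/8$ appears in [3] for bias-free networks, through asymptotics of Gamma functions and binomial sums.

The last line is classical. Comparing moments of two sums term by term is the device in the usual proof of Khintchine's inequality [8], where the comparison variable is Gaussian. We have not found the gamma comparison of Lemma A.2 in earlier work on ReLU networks. For volumes we use, and reprove, a standard identity for expected Gram determinants (cf. [13]).

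## 3 Expected Length Distortion

### 3.1 Motivation

The curve that reaches a deep layer is complicated. It has corners, it may stop moving, and it depends on all earlier weights. However, it is independent of the layer it is about to enter. A one-layer statement that holds for *every* Lipschitz curve can therefore be iterated with no information about the earlier layers.

### 3.2 Definitions

Fix positive integers $L$ and $n_0,\ldots,n_L$. The network is $\mathcal N=F_L\circ\cdots\circ F_1$, where $F_\ell:\mathbb R^{n_{\ell-1}}\to\mathbb R^{n_\ell}$ is given by
$$
F_\ell(x)=\mathrm{ReLU}\big(W^{(\ell)}x+b^{(\ell)}\big)\quad(\ell<L),\qquad F_L(x)=W^{(L)}x+b^{(L)}.
$$
All weights and biases are independent centered Gaussians, with
$$
\mathrm{Var}\big[W^{(\ell)}_{ij}\big]=\frac{2}{n_{\ell-1}}\quad(\ell<L),\qquad \mathrm{Var}\big[W^{(L)}_{ij}\big]=\frac{\kappa}{n_{L-1}},\qquad \mathrm{Var}\big[b^{(\ell)}_i\big]=C_b. \tag{3.1}
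$$
Here $\kappa,C_b>0$ are arbitrary. We write
$$
\rho=\left(\frac{\kappa\, n_L}{n_0}\right)^{1/2},\qquad \beta=\sum_{\ell=1}^L\frac1{n_\ell}.
$$

For a Lipschitz curve $c$ defined on $[0,1]$ and $m>0$, let
$$
I_m(c)=\int_0^1\|c'(t)\|^m\,dt .
$$
If $M$ is a curve of unit length with unit speed parameterization $\gamma:[0,1]\to\mathbb R^{n_0}$, its *length distortion* is
$$
\mathrm{len}(\mathcal N(M))=I_1(\mathcal N\circ\gamma).
$$
As in [5, (6.3)], retraced portions of the output curve count with multiplicity.

### 3.3 Results

In informal terms, the mean behaves as follows.

**Theorem 3.1** (Length distortion: Mean). *The expected length distortion is at most $\rho$. It is approximately $C\rho\exp\big[-\frac58\sum_{\ell<L}n_\ell^{-1}\big]$, where $C$ is explicit and depends only on $n_L$.*

Theorem 5.1 gives the precise form, and Appendix A gives the proof.

### 3.4 Intuitive explanation

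Consider a neuron whose input is moving along a curve. Negating its weights and bias switches it from on to off or back, without changing how fast its pre-activation moves. Its contribution to the squared speed is thus proportional to
$$
X=2\xi g^2,
$$
where $\xi$ is a fair $\{0,1\}$ coin and $g$ is an independent standard Gaussian. This variable has mean $1$ and variance $5$.

A layer averages $n$ copies of $X$, which gives variance $5/n$. Taking the square root then lowers the mean by about one eighth of the variance, or $5/(8n)$.

## 4 Further Results

### 4.1 Higher moments

The moments of $X$ are $1,6,60,840,\ldots$. Those of the gamma variable with the same mean and variance are $1,6,66,1056,\ldots$. The second sequence dominates the first, and this controls every moment of the length.

**Theorem 4.1** (Length distortion: Higher moments). *The length distortion has variance at most $\rho^2$. For every $m>0$, its $m$-th moment is at most $\rho^m\exp\big[\frac58m^2\beta\big]$.*

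This is also part of Theorem 5.1.

### 4.2 Higher-dimensional volumes

Applying the sign flip to $d$ tangent vectors at once recovers the volume estimate of [5].

**Theorem 4.2** (Volume distortion). *The distortion of $d$-dimensional volume has second moment at most $\rho^{2d}\exp\big[-\binom d2\beta\big]$.*

See Theorem 5.2 and Appendix B.

## 5 Formal Statements

### 5.1 One-dimensional manifolds

**Theorem 5.1.** *Let $\mathcal N$ be initialized as in (3.1), and let $M\subseteq\mathbb R^{n_0}$ be a curve of unit length. Then*
$$
\mathbb E[\mathrm{len}(\mathcal N(M))]=\rho\,\frac{\Gamma\left(\frac{n_L+1}2\right)}{\Gamma\left(\frac{n_L}2\right)\left(\frac{n_L}2\right)^{1/2}}\,\exp\left[-\frac58\sum_{\ell=1}^{L-1}n_\ell^{-1}+O\left(\sum_{\ell=1}^{L-1}n_\ell^{-2}\right)\right], \tag{5.1}
$$
*with a universal implied constant. In addition,*
$$
\mathrm{Var}[\mathrm{len}(\mathcal N(M))]\le\mathbb E\big[\mathrm{len}(\mathcal N(M))^2\big]\le\rho^2, \tag{5.2}
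$$
*and for every real $m>0$,*
$$
\mathbb E\big[\mathrm{len}(\mathcal N(M))^m\big]\le\rho^m\exp\left[\frac58\,m^2\sum_{\ell=1}^Ln_\ell^{-1}\right]. \tag{5.3}
$$

We make three comments. First, for $\kappa=1$ we have $\rho^2=n_L/n_0$. These are then exactly the conclusions of [5, Thm. 5.1], with $c_2=5/8$ and without the hypothesis $m<c_1\min\{n_1,\ldots,n_{L-1}\}$.

Second, the initialization written in [5] has $\kappa=2$, and the extra factor in $\rho$ is then necessary. For $L=n_0=n_1=1$, the length is $|W^{(1)}|$. Its mean is $2/\sqrt\pi$, whereas the printed formula gives $\sqrt{2/\pi}$. The output layer's factor $2$ is present in the proof of [5, Prop. C.2] and is lost in the final multiplication. This has no effect on the dependence on depth or width.

Third, the constants in (5.2) and (5.3) cannot be lowered. Appendix C shows this, and is not needed for the theorem.

### 5.2 Higher-dimensional manifolds

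Let $M$ be a smooth $d$-dimensional submanifold of $\mathbb R^{n_0}$. For $x\in M$, let the columns of $V(x)$ be the derivatives of $\mathcal N$ along an orthonormal basis of $T_xM$. As in [5], volume is counted with multiplicity:
$$
\mathrm{vol}_d(\mathcal N(M))=\int_M\det\big(V(x)^TV(x)\big)^{1/2}\,\mathrm{vol}_d(dx).
$$

**Theorem 5.2.** *Let $\mathcal N$ be initialized as in (3.1). If $\mathrm{vol}_d(M)=1$ and $d\le\min\{n_0,\ldots,n_L\}$, then*
$$
\mathbb E\big[\mathrm{vol}_d(\mathcal N(M))^2\big]\le\rho^{2d}\exp\left[-\binom d2\sum_{\ell=1}^Ln_\ell^{-1}\right].
$$
*The same bound therefore holds for the variance and for the square of the mean.*

## 6 Proof Sketch

Let $S_n$ be the average of $n$ independent copies of $X$, and $T_n$ the average of $n$ independent copies of $g^2$. Applying the sign flip one layer at a time gives
$$
\mathbb E[I_m(\mathcal N\circ\gamma)]=\rho^m\;\mathbb E\big[T_{n_L}^{m/2}\big]\prod_{\ell=1}^{L-1}\mathbb E\big[S_{n_\ell}^{m/2}\big].
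$$
For $m=1$ the left side is the expected length, and expanding the square root gives (5.1). For $m=2k$ it bounds the $2k$-th moment of the length. The gamma comparison bounds the factor for a layer of width $n$ by $\prod_{j<k}(1+5j/n)$, which gives (5.2) and (5.3).

## 7 Conclusion

The theorem of Hanin, Jeong and Rolnick reduces to the moments of the single variable $2\xi g^2$. Its variance explains both the $-5/8$ in the mean and the optimal $+5/8$ in the higher moments. The argument uses Gaussian weights and the independence of neurons within a layer. We do not address the informal remark in [5] on non-Gaussian weights, and architectures with shared weights would need a further idea.

## A Proof of Theorem 5.1

Let $g$ be a standard Gaussian, $\xi$ an independent fair $\{0,1\}$ coin, and $X=2\xi g^2$. Write $S_n$ and $T_n$ for averages of $n$ independent copies of $X$ and of $g^2$, respectively.

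**Lemma A.1.** *For $\ell<L$, $m>0$ and any fixed Lipschitz curve $c:[0,1]\to\mathbb R^{n_{\ell-1}}$,*
$$
\mathbb E[I_m(F_\ell\circ c)]=\left(\frac{n_\ell}{n_{\ell-1}}\right)^{m/2}\mathbb E\big[S_{n_\ell}^{m/2}\big]\,I_m(c).
$$
*For $\ell=L$ the same holds with $\kappa T_{n_L}$ in place of $S_{n_\ell}$.*

*Proof.* Let $\ell<L$, and fix $t$ at which $v=c'(t)$ exists. Take one neuron, with weights $w$ and bias $b$, and put $z=w\cdot c(t)+b$. Since $C_b>0$, almost surely $z\neq0$. The neuron's output then has derivative $\mathbf 1_{\{z>0\}}\,w\cdot v$ at $t$.

The map $(w,b)\mapsto(-w,-b)$ preserves the law of $(w,b)$, fixes $(w\cdot v)^2$, and exchanges the events $z>0$ and $z<0$. Hence $\mathbf 1_{\{z>0\}}$ is a fair coin independent of $(w\cdot v)^2$. Also, $w\cdot v$ is a centered Gaussian with variance $2\|v\|^2/n_{\ell-1}$. So the squared derivative has the law of $\|v\|^2X/n_{\ell-1}$. Summing over the $n_\ell$ independent neurons,
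$$
\|(F_\ell\circ c)'(t)\|^2\ \overset d=\ \frac{n_\ell}{n_{\ell-1}}\,S_{n_\ell}\,\|c'(t)\|^2 .
$$
Raise this to the power $m/2$, take expectations, and integrate in $t$ using Tonelli's theorem. For $\ell=L$ there is no indicator, and $\kappa g^2$ replaces $X$. $\square$

**Lemma A.2.** *For all integers $n,k\ge1$,*
$$
\mathbb E[T_n^k]\le\mathbb E[S_n^k]\le\prod_{j=0}^{k-1}\left(1+\frac{5j}n\right)\le\exp\left[\frac{5k(k-1)}{2n}\right].
$$

*Proof.* A gamma variable of shape $a$ and scale $\theta$ has $r$-th moment $\prod_{j=0}^{r-1}\theta(a+j)$. Let $Y$ be gamma with shape $1/5$ and scale $5$. For every integer $r\ge1$,
$$
\mathbb E[g^{2r}]=\prod_{j=1}^{r-1}(1+2j),\qquad \mathbb E[X^r]=\prod_{j=1}^{r-1}(2+4j),\qquad \mathbb E[Y^r]=\prod_{j=1}^{r-1}(1+5j).
$$
Comparing factors gives $\mathbb E[g^{2r}]\le\mathbb E[X^r]\le\mathbb E[Y^r]$.

The $k$-th moment of an average of i.i.d. variables is a polynomial in their moments with nonnegative coefficients. So the same ordering holds for the three averages. The average of $n$ independent copies of $Y$ is gamma with shape $n/5$ and scale $5/n$, and its $k$-th moment is the stated product. The last inequality is $1+x\le e^x$. $\square$

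**Lemma A.3.** *For all $n\ge1$, $\ \log\mathbb E\big[S_n^{1/2}\big]=-\frac5{8n}+O(n^{-2})$, with a universal implied constant.*

*Proof.* Uniformly for $u\ge-1$,
$$
\sqrt{1+u}=1+\frac u2-\frac{u^2}8+\frac{u^3}{16}+O(u^4).
$$
Indeed, the remainder divided by $u^4$ extends continuously to $[-1,\infty)$ and tends to $0$ at infinity.

Apply this to $U=S_n-1$, an average of $n$ independent centered variables of variance $5$. With $\mu_r=\mathbb E[(X-1)^r]$,
$$
\mathbb E[U]=0,\qquad\mathbb E[U^2]=\frac5n,\qquad\mathbb E[U^3]=\frac{\mu_3}{n^2},\qquad\mathbb E[U^4]=\frac{\mu_4+75(n-1)}{n^3}.
$$
Thus $\mathbb E[S_n^{1/2}]=1-\frac5{8n}+O(n^{-2})$. Taking logarithms proves the claim for large $n$. The finitely many remaining $n$ are absorbed in the constant, since $\mathbb E[S_n^{1/2}]>0$. $\square$

*Proof of Theorem 5.1.* The curve entering layer $\ell$ is Lipschitz and independent of $F_\ell$. We may therefore condition on the earlier layers and apply Lemma A.1, for $\ell=L,\ldots,1$ in turn. The ratios of widths telescope and $I_m(\gamma)=1$, so
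$$
\mathbb E[I_m(\mathcal N\circ\gamma)]=\rho^m\;\mathbb E\big[T_{n_L}^{m/2}\big]\prod_{\ell=1}^{L-1}\mathbb E\big[S_{n_\ell}^{m/2}\big]. \tag{A.1}
$$

Take $m=1$. Since $T_n$ is gamma with shape $n/2$ and scale $2/n$,
$$
\mathbb E\big[T_n^{1/2}\big]=\left(\frac2n\right)^{1/2}\frac{\Gamma\left(\frac{n+1}2\right)}{\Gamma\left(\frac n2\right)}.
$$
Together with Lemma A.3, this gives (5.1).

Next write $\Lambda=\mathrm{len}(\mathcal N(M))$. For an integer $k\geq1$, Jensen's inequality on $[0,1]$ gives $\Lambda^{2k}\le I_{2k}(\mathcal N\circ\gamma)$. By (A.1) and Lemma A.2,
$$
\mathbb E[\Lambda^{2k}]\le\rho^{2k}\exp\left[\tfrac52k(k-1)\beta\right].
$$
The case $k=1$ is (5.2). For real $m>0$, take $k=\lceil m/2\rceil$, so that $m\le 2k$ and $k-1<m/2$. Then
$$
\mathbb E[\Lambda^m]\le\mathbb E[\Lambda^{2k}]^{m/(2k)}\le\rho^m\exp\left[\tfrac54m(k-1)\beta\right]\le\rho^m\exp\left[\tfrac58m^2\beta\right],
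$$
which is (5.3). $\square$

## B Proof of Theorem 5.2

Suppose an $n\times d$ matrix $A$, with $n\geq d$, has i.i.d. rows $y_i^T$ and $\Sigma=\mathbb E[y_1y_1^T]$ is finite. The Cauchy–Binet formula, followed by the expansion of each squared minor over pairs of permutations, gives
$$
\mathbb E[\det(A^TA)]=\binom nd\sum_{\sigma,\tau}\mathrm{sgn}(\sigma\tau)\prod_{i=1}^d\Sigma_{\sigma(i)\tau(i)}=\frac{n!}{(n-d)!}\det\Sigma. \tag{B.1}
$$

Fix $x\in M$ and an orthonormal basis of $T_xM$. Almost surely no pre-activation vanishes at $x$. Let $V_\ell$ be the matrix of derivatives of $F_\ell\circ\cdots\circ F_1$ along this basis, and put $Q_\ell=V_\ell^TV_\ell$, so that $Q_0$ is the identity.

Condition on the layers before $\ell$. For $\ell<L$, the rows of $V_\ell$ are i.i.d. copies of $\mathbf 1_{\{z>0\}}w^TV_{\ell-1}$, with $w$ and $z$ the weights and pre-activation of one neuron. The sign flip fixes $ww^T$, so
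$$
\Sigma=\tfrac12V_{\ell-1}^T\,\mathbb E[ww^T]\,V_{\ell-1}=Q_{\ell-1}/n_{\ell-1}.
$$
For $\ell=L$ there is no indicator, and $\Sigma=\kappa Q_{L-1}/n_{L-1}$. Iterating (B.1),
$$
\mathbb E[\det Q_L]=\rho^{2d}\prod_{\ell=1}^L\prod_{j=0}^{d-1}\left(1-\frac j{n_\ell}\right)\le\rho^{2d}\exp\left[-\binom d2\beta\right].
$$
Since $M$ has unit volume, Jensen's inequality gives $\mathrm{vol}_d(\mathcal N(M))^2\le\int_M\det Q_L\,\mathrm{vol}_d(dx)$. Taking expectations proves the theorem. $\square$

## C Optimality of the Constants

**Proposition C.1.** *The variance bound in (5.2) fails for some network and curve if $\rho^2$ is replaced by $c\rho^2$ with $c<1$. Likewise, (5.3) fails for some network, curve and $m$ if $5/8$ is replaced by any $c<5/8$.*

*Proof.* Fix the architecture and let $\gamma(t)=tu$ for a unit vector $u$. By homogeneity of ReLU, we may realize $\mathcal N(x)$ as $\sqrt{C_b}\,\widetilde{\mathcal N}(x/\sqrt{C_b})$, where $\widetilde{\mathcal N}$ has bias variance $1$. Almost surely $\widetilde{\mathcal N}$ is affine near $0$. Hence the probability $p$ that $\mathcal N\circ\gamma$ is not affine tends to $0$ as $C_b\to\infty$.

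When $\mathcal N\circ\gamma$ is affine, $\Lambda^m=I_m(\mathcal N\circ\gamma)$. So for $m\ge1$, the Jensen and Cauchy–Schwarz inequalities give
$$
0\le\mathbb E[I_m(\mathcal N\circ\gamma)]-\mathbb E[\Lambda^m]\le\big(p\,\mathbb E[I_{2m}(\mathcal N\circ\gamma)]\big)^{1/2}.
$$
The right side of (A.1) does not depend on $C_b$. Therefore $\mathbb E[\Lambda^m]$ converges to it as $C_b\to\infty$.

Now let all widths equal $n$. As $C_b\to\infty$,
$$
\mathrm{Var}[\Lambda]\to\rho^2\left(1-\mathbb E\big[T_n^{1/2}\big]^2\,\mathbb E\big[S_n^{1/2}\big]^{2(L-1)}\right).
$$
Since $S_n$ is nonconstant with mean $1$, we have $\mathbb E[S_n^{1/2}]<1$. The limit thus tends to $\rho^2$ as $L\to\infty$, which proves the first claim.

Suppose next that (5.3) always holds with the constant $c$. Take $m=2k$, let $C_b\to\infty$, take $L$-th roots, and let $L\to\infty$. This gives
$$
\mathbb E[S_n^k]\le\exp[4ck^2/n].
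$$
On the other hand, $\mathbb E[S_n^k]$ is the average of $\mathbb E[X_{i_1}\cdots X_{i_k}]$ over all $k$-tuples of indices. Tuples with distinct indices contribute $1$. Those with exactly one coinciding pair contribute $6$ and form a fraction $\binom k2n^{-1}+O_k(n^{-2})$. The rest form a fraction $O_k(n^{-2})$. Hence
$$
\mathbb E[S_n^k]=1+5\binom k2n^{-1}+O_k(n^{-2}).
$$
Letting $n\to\infty$ gives $4ck^2\ge5\binom k2$, and letting $k\to\infty$ gives $c\ge5/8$. $\square$
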